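\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[sort]{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Approximate Reconstruction of Arbitrary Graphs\\ from Noisy Random Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
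A trace of an $n$-vertex graph is an unlabeled induced subgraph, formed by keeping each vertex with probability $p_v$, whose edges are then randomly deleted or flipped. Fix $0<p_v<1$ and the noise level. It is known that $O(\log n)$ traces determine a random graph, while some graphs require $\exp(\Omega(n))$. We show that \emph{every} graph can be recovered almost entirely from few traces, and we determine how far this goes. For small fixed $\epsilon$, $\Theta(1/\epsilon)$ traces are necessary and sufficient to recover an arbitrary graph up to $\epsilon n^2$ edge edits. With $\sqrt n\log n$ traces the error drops to $O(n^{3/2}\log n)$, and no polynomial number of traces improves this by more than a constant factor. Error $n^{3/2-\beta}$, for $0<\beta<1/2$, requires $\exp(\Omega(n^{2\beta}))$ traces. Our general upper bound remains nontrivial for traces with only $O(\log^2 n)$ vertices.
\end{abstract}

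\section{Introduction}\label{sec:intro}

We ask how much of an arbitrary graph can be learned from a small number of its noisy, unlabeled random subgraphs. The observation model is due to McGregor and Sengupta \cite{MS22,MS24}.

\begin{definition}[Traces]
To draw a \emph{trace} of $G=(V,E)$, keep every vertex independently with probability $p_v$, and apply one of two kinds of noise to the induced subgraph.
\begin{enumerate}
\item \emph{Edge deletions}: every edge survives independently with probability $p_e$. In this case set $\theta:=p_e$.
\item \emph{Edge flips}: every pair changes its state independently with probability $f_e$. In this case set $\theta:=(1-2f_e)^2$.
\end{enumerate}
The result is returned without vertex labels. We assume that $n=|V|$, $p_v>0$ and the noise are known, and that $\theta>0$.
\end{definition}

For suitable ranges of the parameters, $O(\theta^{-1}p_v^{-2}\log n)$ traces suffice to reconstruct a uniformly random graph \cite{MS24}. For arbitrary graphs, $\exp(\Omega(n))$ traces can be necessary \cite{MS22,MS24}. Even for the degree sequence, the best known upper bound is $\exp(\tilde O(n^{1/3}))$ \cite{GGY}. However, the hard pair in \cite{MS24} consists of one long cycle and two cycles of half the length, and these graphs differ in four edges. This leaves open whether traces hide only a few edges of a worst-case graph, or a constant fraction of them. The following quantity measures what they hide.

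\begin{definition}[Reconstruction Error]
The \emph{edit distance} $d(G,H)$ between $n$-vertex graphs is the least number of edge insertions and deletions that make $G$ isomorphic to $H$. Let $R(n,T)$ be the least $D$ for which some algorithm, given $T$ independent traces of any $n$-vertex graph $G$, returns an $n$-vertex graph $H$ with $d(G,H)\le D$ with probability at least $2/3$.
\end{definition}

The question has a counterpart in string trace reconstruction \cite{BKKM,BVW}. There, approximate reconstruction was studied by Davies et al.~\cite{DRRS}, and Chase and Peres \cite{CP} showed that a constant number of traces suffices for a \emph{random} string. For graphs, one large noiseless sample determines $G$ approximately in cut distance \cite{BCLSV}. That is a much weaker guarantee: two independent random graphs are close in cut distance but $\Omega(n^2)$ edits apart. Edit distance is the measure used in isomorphism testing \cite{FM,CGMS} and robust graph isomorphism \cite{OWWZ,DGNN,WLclasses}, but there one compares two given graphs, each with a fixed labeling. We know of no earlier bound $R(n,T)=o(n^2)$ with subexponential $T$, even for noiseless traces with $p_v=1/2$.

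\subsection{Our Results}

Our main theorem makes no assumption about the graph.

\begin{theorem}[Upper Bound for Arbitrary Graphs]\label{thm:upper}
There is an absolute constant $C$ and an algorithm that, given $T$ traces of any graph $G$ on $n\geq 2$ vertices, returns with probability at least $1-1/n$ a graph $H$ with
\[
d(G,H)\le Cn^2\left(\frac{\log^2 n}{\theta p_v^2\,T}+\frac{\log n}{\sqrt{\theta p_v n}}\right).
\]
\end{theorem}

So $O(\epsilon^{-1}\theta^{-1}p_v^{-2}\log^2 n)$ traces give error $\epsilon n^2$, provided $\theta p_vn$ is a large enough multiple of $\epsilon^{-2}\log^2 n$. This is only a factor $O(\epsilon^{-1}\log n)$ more traces than \cite{MS24} uses for random graphs. When all the parameters are constants, the logarithms can be removed.

\begin{theorem}[Constantly Many Traces]\label{thm:const}
Fix $p_v$ and $\theta$. There is a constant $C=C(p_v,\theta)$ such that for every fixed $T$ and all sufficiently large $n$, we have $R(n,T)\le Cn^2/T$.
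\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
For each $p_0<1$ there is $c>0$ such that the following hold for all large $n$, all $1/n\le p_v\le p_0$, and every noise level.
\begin{enumerate}
\item[(a)] If $p_vT\le n^{2/3}$, then $R(n,T)\ge cn^2/(1+p_vT)$.
\item[(b)] If $T\le n^{c\log n}$, then $R(n,T)\ge cn^2\min\{1,\ \log n/\sqrt{p_vn}\}$.
\item[(c)] If $2\le T\le e^{cp_vn}$, then $R(n,T)\ge cn^2/\sqrt{p_vn\log T}$.
\item[(d)] If $T\le c\,\theta^{-1}p_v^{-2}$, then $R(n,T)\ge cn^2$.
\end{enumerate}
\end{theorem}

Thus the error falls roughly like $1/T$, and then stays on a long plateau whose height we determine up to a constant factor.

\begin{corollary}\label{cor:main}
Fix $0<p_v<1$ and $\theta$, and let $n$ be large.
\begin{enumerate}
\item For small fixed $\epsilon>0$, $\Theta(1/\epsilon)$ traces are necessary and sufficient for error $\epsilon n^2$.
\item For $T\le\sqrt n\log n$, $R(n,T)$ is $\Omega(n^2/T)$ and $O(n^2\log^2 n/T)$.
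\item For $\sqrt n\log n\le T\le n^{c\log n}$, $R(n,T)=\Theta(n^{3/2}\log n)$.
\item For $0<\beta<1/2$, error $n^{3/2-\beta}$ requires $\exp(\Omega(n^{2\beta}))$ traces.
\end{enumerate}
\end{corollary}

We borrow several tools. Vertex signatures are used in \cite{MS24}. Comparing graphs through their histograms of signatures on a small random set goes back to Fischer and Matsliah \cite{FM}. Matching greedily across scales is a standard way to bound earth mover's distance \cite{Charikar}. The statistic in Lemma~\ref{lem:tri} was used for robust testing by Suresh \cite{Suresh}, and we weight union bounds by description length as in \cite{BC}. Section~\ref{sec:const} uses the energy distance \cite{SR}. The lower bounds hide a linear code in an automorphism group, following Cai, F\"urer and Immerman \cite{CFI} and O'Donnell et al.~\cite{OWWZ}.

\section{Preliminaries}\label{sec:prelim}

\subsubsection{Notation and Conventions}
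Write $p=p_v$, $k=pn$ and $L=\log n$, with natural logarithms. Let $V=[n]$, and view a graph as a symmetric $0/1$ matrix with zero diagonal. A \emph{$\rho$-sample} of a set contains each element independently with probability $\rho$. The indicator of an event is $I(\cdot)$.

For graphs $G,H$ on $V$, let $G\oplus H$ be the set of pairs on which they differ. For a bijection $\pi$, let $\Delta_\pi(G,H)$ count the pairs $\{u,v\}$ with $G(u,v)\ne H(\pi u,\pi v)$, so that $d=\min_\pi\Delta_\pi$. Let $\Gamma_G(u,v)=\{w:G(u,w)\neq G(v,w)\}$.

Suppose each $u\in V$ has a \emph{left} and a \emph{right signature} at each level $j=0,\dots,J$. These are binary vectors indexed by a set $\sigma_j$, where $\emptyset=\sigma_0\subseteq\dots\subseteq\sigma_J$, and lower levels are restrictions of higher ones. The \emph{histograms} $\tau_j(z)$ and $\tau'_j(z)$ count the vertices whose left, respectively right, level-$j$ signature is $z$.

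The \emph{greedy bijection} from a left copy of $V$ to a right copy is built in stages $j=J,\dots,0$. In stage $j$ we pair unpaired left and right vertices with equal level-$j$ signatures, in lexicographic order, for as long as possible. Let $\lev(u)$ be the stage at which the left vertex $u$ is paired.\footnote{Lemmas stated without proof are proved in the appendices.}

\begin{lemma}\label{lem:greedy}
Exactly $\|\tau_j-\tau'_j\|_1/2$ vertices have $\lev(u)<j$. Consequently,
\[
\sum_{u\in V}2^{-\lev(u)}\le 2^{-J}n+\sum_{j=1}^J2^{-j}\|\tau_j-\tau_j'\|_1 .
\]
\end{lemma}

\subsubsection{Histograms and Concentration Bounds}
For histograms $\tau,\tau'$, each with total $n$, define (with $0/0=0$)
\begin{equation}\label{eq:g}
g(z)=\frac{\tau'(z)-\tau(z)}{\tau'(z)+\tau(z)},\qquad
\chi=\sum_z\frac{(\tau'(z)-\tau(z))^2}{\tau'(z)+\tau(z)} .
\end{equation}
Note that $|g|\le1$. Exchanging $\tau$ and $\tau'$ negates $g$ and preserves $\chi$.

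\begin{lemma}\label{lem:tri}
We have $\|\tau-\tau'\|_1^2\le 2n\chi$ and $\sum_z\tau(z)(e^{g(z)/4}-1)\le-\chi/16$.
\end{lemma}

\begin{lemma}\label{lem:mgf}
Let $S_1,\dots,S_T$ be independent $p$-samples of $V$, and let $f_1,\dots,f_T:V\to\mathbb R$. With probability at least $1-e^{-x}$,
\[
\sum_t\sum_{u\in S_t}f_t(u)\le p\sum_t\sum_{u\in V}(e^{f_t(u)}-1)+x .
\]
\end{lemma}

We also use McDiarmid's inequality \cite{McD}: if $X$ is a function of $N$ independent variables and changing any one of them changes $X$ by at most $b$, then $\Pr[|X-\E X|\ge x]\le 2\exp(-2x^2/(Nb^2))$.

Let $\nu(y\mid x)$ be the probability that a pair in state $x$ is observed in state $y$. In both noise models,
\begin{equation}\label{eq:bhat}
\sum_{y\in\{0,1\}}\sqrt{\nu(y\mid0)\,\nu(y\mid1)}=\sqrt{1-\theta}\le e^{-\theta/2}.
\end{equation}

\subsubsection{Parameter Ranges}
For the upper bounds we assume $\theta k\ge C_0L^2$ for a large constant $C_0$, since otherwise Theorem~\ref{thm:upper} is trivial. In particular, $n$ is large and $p\ge1/n$. We also assume $T\le n^2$. At $T=n^2$ the first term in Theorem~\ref{thm:upper} is already at most the second, so further traces can be ignored.

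\section{Reconstructing Arbitrary Graphs: General Parameters}\label{sec:upper}

The algorithm of \cite{MS24} works out which vertices of two traces are the same vertex of $G$. This is impossible in a graph with many exact or approximate symmetries, and we do not attempt it. Instead we search for any graph $H$, with a placement of the traces inside it, that passes some statistical checks. The true graph passes them with high probability. The main work is to show that any two graphs that pass are close.

A union bound over all $H$ is too expensive. There are $2^{\Theta(n^2)}$ candidates, while the vertex samples contain at most $nT$ random bits. Two observations avoid it. First, signatures involve only a few columns of $H$. If $d(G,H)=D$, then a $\rho$-sample of these columns is described by about $\rho D$ corrections to $G$, and one description serves all $T$ traces. This leads to an inequality that bounds $D$ in terms of $\sqrt D$. Second, from inside a single trace, a random sample of the columns of $H$ looks the same as a random sample of the columns of $G$. So when we test $H$ against $G$ and then $G$ against $H$, the two test statistics nearly cancel on average.

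Let the observed traces be $Y_1,\dots,Y_T$, on disjoint vertex sets $U_1,\dots,U_T$. An \emph{explanation} $(G,\phi)$ is a graph $G$ on $V$ together with injections $\phi_t:U_t\to V$. We write $S_t=\phi_t(U_t)$. Its likelihood is
\[
\Lambda(G,\phi)=\prod_t\prod_{\{b,b'\}\subseteq U_t}\nu\big(Y_t(b,b')\mid G(\phi_tb,\phi_tb')\big).
\]
Given a second explanation $(H,\psi)$, let $h_t$ count the pairs $\{b,b'\}\subseteq U_t$ with $G(\phi_tb,\phi_tb')\ne H(\psi_tb,\psi_tb')$, and let $h=\sum_th_t$.

\begin{definition}[Probes]
A \emph{probe} $P$ for $G$ consists of a graph $F$ on $V$, a vertex $w\in V$, an integer $J\in[n]$, and for each $t\in[T]$ a chain $\emptyset=\sigma_{t,0}\subseteq\dots\subseteq\sigma_{t,J}\subseteq V\times V$. Its \emph{size} is
\[
|P|=1+|F\oplus G|+\sum_t|\sigma_{t,J}| .
\]
For each $t$, give $u$ the left signatures $(G(u,x))_{(x,y)\in\sigma_{t,j}}$ and the right signatures $(F(u,y))_{(x,y)\in\sigma_{t,j}}$. Let $\pi_t$ be the greedy bijection, with stages $\lev_t$. The probe has three \emph{tests} $(f_t)_{t\in[T]}$:
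\begin{enumerate}
\item[(i)] $f_t(u)=g(z)/4$, where $z$ is the left level-$J$ signature of $u$, and $g$ is given by \eqref{eq:g} for the left and right level-$J$ histograms;
\item[(ii)] $f_t(u)=2^{-\lev_t(u)}$;
\item[(iii)] $f_t(u)=-I\big(G(u,\pi_t^{-1}w)\ne F(\pi_tu,w)\big)$.
\end{enumerate}
\end{definition}

\begin{definition}[Typical Explanations]
An explanation $(G,\phi)$ is \emph{typical} if it has the following three properties.
\begin{enumerate}
\item[$A_1$:] For all $t,u,v$, we have $|S_t|\le2k$ and $p|\Gamma_G(u,v)|\le2|\Gamma_G(u,v)\cap S_t|+14L$.
\item[$A_2$:] $\Lambda(G,\phi)>0$, and every explanation $(H,\psi)$ satisfies
\[
\Lambda(H,\psi)\le\Lambda(G,\phi)\exp\big(-\theta h+2\min\{3L|G\oplus H|,\,n^2\}+6LkT\big).
\]
\item[$A_3$:] Each test of each probe $P$ for $G$ satisfies
\[
\sum_t\sum_{u\in S_t}f_t(u)\le p\sum_t\sum_{u\in V}(e^{f_t(u)}-1)+7L|P| .
\]
\end{enumerate}
\end{definition}

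These properties refer only to the explanation and the observed traces, so they can be checked by exhaustive search.

\begin{algorithm}[!htbp]
\caption{Approximate Reconstruction}\label{alg:main}
\begin{algorithmic}[1]
\State Enumerate all explanations $(H,\psi)$ of $Y_1,\dots,Y_T$.
\State Return $H$ for the first typical one. If there is none, return the empty graph on $V$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:typical}
The true explanation is typical with probability at least $1-1/n$.
\end{lemma}

Now fix two typical explanations $(G,\phi)$ and $(H,\psi)$ of the same traces. All randomness in the rest of this section is introduced by the proof. For $H$ we use only $A_1$, $A_2$ and test (i), which are invariant under relabeling $V$. So we may assume that $|G\oplus H|=d(G,H)=:D$. Define
\begin{equation}\label{eq:eta}
Q=\frac{L(D+kT)}{\theta},\qquad
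\eta^2=\frac{LQ}{k^2T}=\frac{L^2}{\theta}\left(\frac{D/n^2}{p^2T}+\frac1k\right).
\end{equation}
Our goal is to show $D=O(\eta n^2)$. Multiplying the two instances of $A_2$ gives
\begin{equation}\label{eq:h}
h\le6Q\qquad\text{and}\qquad\theta h\le2n^2+6LkT .
\end{equation}

For $B\subseteq U_t$ and $u\in V$, let
\[
\sig_B(u)=(G(u,\phi_tb))_{b\in B},\qquad \sig'_B(u)=(H(u,\psi_tb))_{b\in B}.
\]
Let $\tau_B,\tau'_B$ be their histograms over all of $V$, and let $g_B,\chi_B$ be as in \eqref{eq:g}. For $Z\subseteq V$, let $H_Z$ be the graph that agrees with $H$ on pairs meeting $Z$ and with $G$ on all other pairs. The key lemma says that the two histograms nearly agree.

\begin{lemma}\label{lem:hist}
Let $1/k\le\rho\le1$, and let $B_t$ be a $\rho$-sample of $U_t$. Then $\sum_t\E\chi_{B_t}\le384\rho Q/p$.
\end{lemma}
\begin{IEEEproof}
Define
\[
X_t=\sum_{b\in U_t}g_{B_t}\big(\sig_{B_t}(\phi_tb)\big),\qquad
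X'_t=\sum_{b\in U_t}g_{B_t}\big(\sig'_{B_t}(\psi_tb)\big).
\]
The expectations of $X_t$, $X'_t$ and $\chi_{B_t}$ depend only on the marginal law of $B_t$. We may therefore couple the sets $B_t$ as we like.

First take a $\rho$-sample $Z$ of $V$ and put $B_t=\psi_t^{-1}(Z)$. Consider the probe for $G$ with $F=H_Z$, $J=1$, $\sigma_{t,1}=\{(\phi_tb,\psi_tb):b\in B_t\}$, and any $w$. Its signatures are $\sig_{B_t}$ and $\sig'_{B_t}$, and
\begin{equation}\label{eq:size}
L\,\E|P|\le L(1+2\rho D+2\rho kT)\le3\rho Q .
\end{equation}
Apply test (i) and Lemma~\ref{lem:tri}, and average over $Z$:
\[
\frac14\sum_t\E X_t\le-\frac p{16}\sum_t\E\chi_{B_t}+21\rho Q .
\]
Next put $B_t=\phi_t^{-1}(Z)$ and exchange the roles of the two explanations. This negates $g_{B_t}$, so
\[
-\frac14\sum_t\E X'_t\le-\frac p{16}\sum_t\E\chi_{B_t}+21\rho Q .
\]
The terms of $X_t$ and $X_t'$ indexed by $b$ are equal unless some $b'\in B_t$ has $\{b,b'\}$ counted by $h_t$. In expectation at most $2\rho h_t$ terms differ, each by at most $2$. Hence $\frac14\sum_t\E(X_t-X_t')\ge-\rho h\ge-6\rho Q$. Adding the last two displays gives $\frac p8\sum_t\E\chi_{B_t}\le48\rho Q$.
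\end{IEEEproof}

If $\eta\ge1/2$, then $D\le\eta n^2$ and the goal is met. Otherwise, choose $J\ge1$ with $\eta\le2^{-J}<2\eta$, and let $\rho_j=2^jL/k$. Since $\eta\ge L/\sqrt k$, we have $J\le n$ and $1/k\le\rho_j\le1$ for $j\in[J]$. We record that
\begin{equation}\label{eq:useful}
\rho_jQ=2^j\eta^2kT,\qquad \rho_JQ\le\eta kT,\qquad \max\{LD,LkT\}\le Q\le\eta k^2T .
\end{equation}

A chain $Z_1\subseteq\dots\subseteq Z_J\subseteq V$ defines a probe $P_0$ for $G$, with $F=H_{Z_J}$, $\sigma_{t,j}=\{(\phi_tb,\psi_tb):\psi_tb\in Z_j\}$, and any $w$. Let $\pi_t$ be its greedy bijections, and put $r_t(u)=2^{-\lev_t(u)}$. Also define
\[
\dis_t(u,v)=|\{b\in U_t:G(u,\phi_tb)\ne H(v,\psi_tb)\}| .
\]

\begin{lemma}\label{lem:chain}
The chain can be chosen so that $\dis_t(u,\pi_tu)\le8k\,r_t(u)$ for all $t$ and $u$, and
\[
L|P_0|=O(\eta kT),\qquad \sum_t\sum_{u\in V}r_t(u)=O(\eta nT),\qquad \sum_t\sum_{u\in S_t}r_t(u)=O(\eta kT).
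\]
\end{lemma}
\begin{IEEEproof}
Give each vertex an independent uniform value in $[0,1]$, and let $Z_j$ contain the vertices with value at most $\rho_j$. Then $B_{t,j}=\psi_t^{-1}(Z_j)$ is a $\rho_j$-sample of $U_t$.

If $\dis_t(u,v)>8k2^{-j}$, then $\sig_{B_{t,j}}(u)=\sig'_{B_{t,j}}(v)$ with probability at most $n^{-8}$. There are at most $n^5$ choices of $(t,j,u,v)$. Also $\dis_t\le2k$ always, which covers stage $0$. So the first assertion fails with probability at most $n^{-3}$.

By \eqref{eq:size} and \eqref{eq:useful}, $L\,\E|P_0|\le3\eta kT$. By Lemmas~\ref{lem:tri} and~\ref{lem:hist} and the Cauchy--Schwarz inequality,
\[
\sum_t\E\|\tau_{B_{t,j}}-\tau'_{B_{t,j}}\|_1\le\sqrt{768\,nT\rho_jQ/p}\le28\cdot2^{j/2}\eta nT .
\]
Lemma~\ref{lem:greedy} now gives
\[
\E\sum_t\sum_{u\in V}r_t(u)\le\Big(2+28\sum_{j\ge1}2^{-j/2}\Big)\eta nT\le70\eta nT .
\]
By Markov's inequality, some chain satisfies the first assertion and exceeds neither bound on the expectations by more than a factor of $3$. The last bound then follows from test (ii) for $P_0$, because $e^r-1\le2r$ on $[0,1]$.
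\end{IEEEproof}

Fix this chain, and let $\err_t(x)=|\{u\in V:G(x,u)\ne H(\pi_tx,\pi_tu)\}|$. We first bound these errors at the sampled vertices, and then at all vertices.

\begin{lemma}\label{lem:sampled}
$\sum_t\sum_{x\in S_t}\err_t(x)=O(\eta knT)$.
\end{lemma}
\begin{IEEEproof}
For $x=\phi_tb$, the triangle inequality gives
\[
\err_t(x)\le|\{u\in V:G(u,\phi_tb)\ne H(\pi_tu,\psi_tb)\}|+|\Gamma_H(\psi_tb,\pi_tx)| .
\]
Summed over $t$ and $b\in U_t$, the first term equals $\sum_t\sum_{u\in V}\dis_t(u,\pi_tu)$. This is $O(\eta knT)$ by Lemma~\ref{lem:chain}. For the second term, $A_1$ for $H$ gives
\begin{align*}
p\,|\Gamma_H(\psi_tb,\pi_tx)|&\le2\,|\Gamma_H(\psi_tb,\pi_tx)\cap\psi_t(U_t)|+14L\\
&\le2\,\dis_t(x,\psi_tb)+2\,\dis_t(x,\pi_tx)+14L .
\end{align*}
Since $\sum_b\dis_t(\phi_tb,\psi_tb)=2h_t$, the right side sums to at most
\[
4h+16k\sum_t\sum_{x\in S_t}r_t(x)+28LkT=O(\eta k^2T),
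\]
by \eqref{eq:h}, \eqref{eq:useful} and Lemma~\ref{lem:chain}. Dividing by $p$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
For each $w\in V$, let $P_w$ be the probe with the same chains as $P_0$, with vertex $w$, and with $F=H_{Z_J\cup\{w\}}$. It has the same signatures as $P_0$, and hence the same bijections $\pi_t$. Moreover $F(\cdot,w)=H(\cdot,w)$, and $\sum_w|P_w|\le n|P_0|+2D$.

Sum the inequality for test (iii) over all $w$. For fixed $t$ and $u$, the indicators add up to $\err_t(u)$. Since $1-1/e\ge1/2$,
\[
\frac p2\sum_t\sum_{u\in V}\err_t(u)\le\sum_t\sum_{u\in S_t}\err_t(u)+7L(n|P_0|+2D)=O(\eta knT).
\]
The left side is $p\sum_t\Delta_{\pi_t}(G,H)\ge pTD$. So $D=O(\eta n^2)$, which was our goal.

With $\epsilon=D/n^2$, equation \eqref{eq:eta} now gives
\[
\epsilon^2=O\left(\frac{L^2}{\theta p^2T}\,\epsilon+\frac{L^2}{\theta k}\right),
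\qquad\text{and so}\qquad
\epsilon=O\left(\frac{L^2}{\theta p^2T}+\frac L{\sqrt{\theta k}}\right).
\]
By Lemma~\ref{lem:typical}, with probability at least $1-1/n$ this applies to the true graph and the output of Algorithm~\ref{alg:main}.
\end{IEEEproof}

\begin{remark}
The plateau is caused by vertex deletions. If $p=1$, then $h_t\ge D$ for every $t$. So \eqref{eq:h} gives $D\le12nL/\theta$ as soon as $T\ge12L/\theta$.
\end{remark}

\section{Reconstructing Arbitrary Graphs: Constantly Many Traces}\label{sec:const}

In this section $p$, $\theta$ and $T$ are fixed, and $n\to\infty$. Constants in $O(\cdot)$ depend only on $p$ and $\theta$, whereas $O_T(\cdot)$ and $o(\cdot)$ may also depend on $T$. We run Algorithm~\ref{alg:main} with different checks. A constant fraction of the vertices now lies in all the traces, so every trace can use signatures with the same coordinates. This lets us compare traces with each other directly.

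Let $q=1-\sqrt{1-p}$. The algorithm first places each $b\in U_t$ independently in $U_t^1$ only, in $U_t^2$ only, or in both, with probabilities $q(1-q)/p$, $q(1-q)/p$ and $q^2/p$. In the true explanation, the sets $S_t^i=\phi_t(U_t^i)$ are then independent $q$-samples of $V$, and $S_t=S_t^1\cup S_t^2$.

Let $U=\bigcup_tU_t$. For a partition $\cP$ of $U$, let the vectors $c_t$ and $c_t^i$ count the points of $U_t$ and $U_t^i$ in each class. Define
\[
\cE_{st}(\cP)=2\|c_s^1-c_t^2\|_1-\|c_s^1-c_s^2\|_1-\|c_t^1-c_t^2\|_1 .
\]
Let $\hat\tau(\cP)$ be the vector $\sum_tc_t/(pT)$, with each entry rounded to a nearest integer.

A \emph{frame} for $(G,\phi)$ consists of tuples $\alpha_1,\dots,\alpha_T\in V^a$ of a common length $a\le n^{0.1}$. It defines signatures $\sig_t(u)=(G(u,\alpha_{t,i}))_{i\in[a]}$ with histograms $\tau_t$. It partitions $U$ by placing $b\in U_t$ in the class named $\sig_t(\phi_tb)$. Let $\lambda_{st}$ be the one-level greedy bijection for left signatures $\sig_s$ and right signatures $\sig_t$. Note that $\lambda_{ss}$ is the identity. Put $S_{st}=\lambda_{st}^{-1}(S_t)$.

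\begin{lemma}\label{lem:means}
Fix $G$, a frame and $s,t\in[T]$, and let all the sets $S_{t'}^i$ be independent $q$-samples.
\begin{enumerate}
\item The mean of $\cE_{st}$ is at least $q^2\|\tau_s-\tau_t\|_1^2/n$. It is $0$ if $\tau_s=\tau_t$.
\item The mean of $\|\hat\tau-\tau_s\|_1$ is at most $4n/(pT)+(1+1/p)\sum_{t'}\|\tau_{t'}-\tau_s\|_1$.
\item The number of pairs $\{u,v\}\subseteq S_s\cap S_{st}$ with $G(u,v)\ne G(\lambda_{st}u,\lambda_{st}v)$ has mean at least $p^4\Delta_{\lambda_{st}}(G,G)$.
\item The number of pairs contained in fewer than $p^2T/2$ of the sets $S_{s1},\dots,S_{sT}$ has mean at most $2n^2/(p^2T)$.
\end{enumerate}
\end{lemma}

Let $\hat Y_t$ be the unbiased estimate of the noiseless trace. Off the diagonal it is $Y_t/p_e$ or $(Y_t-f_e)/(1-2f_e)$, and on the diagonal it is $0$. Write $x*y=x+y-2xy$, which equals $I(x\ne y)$ for bits. Call an explanation $(G,\phi)$ \emph{regular} if it satisfies $A_2$ and the following.
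\begin{enumerate}
\item[$A_4$:] For $X=V$ and for every $X=\Gamma_G(u,v)$, the size of $X\cap\bigcap_tS_t$ is within $n^{0.6}$ of $p^T|X|$.
\item[$A_5$:] For all $s,t$ and all partial bijections $M,M'\subseteq U_s\times U_t$, where $M$ contains no pair $(b,b)$,
\[
\bigg|\sum_{(b,b')\in M}\ \sum_{(e,e')\in M'}\Big(\hat Y_s(b,e)*\hat Y_t(b',e')-G(\phi_sb,\phi_se)*G(\phi_tb',\phi_te')\Big)\bigg|\le n^{1.6}.
\]
\item[$A_6$:] For every frame and all $s,t$, quantities 1 and 2 of Lemma~\ref{lem:means} are within $n^{0.6}$ of the means considered there, and quantities 3 and 4 are within $n^{1.6}$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The true explanation is regular with probability $1-o(1)$, uniformly in $G$.
\end{lemma}

Now fix two regular explanations $(G,\phi)$ and $(H,\psi)$. We look for a scale at which they partition $U$ in almost the same way.

\begin{lemma}\label{lem:stable}
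There is a frame for $G$, with signatures $\sig_t$ and histograms $\tau_t$, a frame for $H$ whose $T$ tuples are equal, with signatures $\sig'$ and histogram $\tau'$, and a map $\kappa$ between their signature spaces, such that:
\begin{enumerate}
\item $\kappa(\sig_t(\phi_tb))=\sig'(\psi_tb)$ for every $t$ and all but $o(n)$ points $b\in U_t$;
\item if $\sig'(u)=\sig'(v)$, then $|\Gamma_H(u,v)|=o(n)$;
\item for all $s,t$, we have $\|\tau_s-\tau_t\|_1=o(n)$ and $\|\kappa_*\tau_s-\tau'\|_1=O(n/T)$.
\end{enumerate}
Here $\kappa_*$ adds up the entries of a vector over each fiber of $\kappa$.
\end{lemma}
\begin{IEEEproof}
\emph{Two metrics that agree.} Let $K=\bigcap_t\psi_t(U_t)$, which has $(p^T+o(1))n$ elements. For $b\in U_t$, define two vectors in $\{0,1\}^K$:
\[
x_G(b)=(G(\phi_tb,\phi_t\psi_t^{-1}v))_{v\in K},\qquad x_H(b)=(H(\psi_tb,v))_{v\in K}.
\]
Call $(b,b')\in U_s\times U_t$ \emph{bad} if the Hamming distances $\|x_G(b)-x_G(b')\|_1$ and $\|x_H(b)-x_H(b')\|_1$ differ by more than $n^{0.8}$. Apply $A_5$ to both explanations, with $M'=\{(\psi_s^{-1}v,\psi_t^{-1}v):v\in K\}$. It shows that a partial bijection made of bad pairs whose differences have the same sign has size at most $2n^{0.8}$. For each $s$, $t$ and sign, discard the points of a maximal such partial bijection. This discards $o(n)$ points and leaves no bad pair.

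\emph{Nested partitions.} Let $m=\lceil\sqrt L\rceil$. For each $i\in[2m]$, draw an independent uniform tuple from $K^{a_i}$, where $a_i=\lceil L\rceil^{2i}=n^{o(1)}$. Let $\cP_i$ partition $U$ by these coordinates of $x_H$ if $i$ is odd, and of $x_G$ if $i$ is even.

Consider the vectors $x_G(b)$ together with all rows of $H$ restricted to $K$. With probability $1-O_T(1/n)$, any two of them that agree on the $i$th tuple are at distance at most $3nL/a_i$. Call the tuple \emph{good} in that case.

If tuple $i+1$ is good, then undiscarded points in one class of $\cP_{i+1}$ are within $4nL/a_{i+1}$ of each other in both metrics. Pick a representative among them in each class. Tuple $i$ is independent of tuple $i+1$, so $\cP_i$ separates a given point from its representative with probability at most $4nLa_i/(a_{i+1}|K|)=O_T(1/L)$. Discard every point that is separated in this way, for any $i$. Since $m/L\to0$, we can fix the tuples so that all are good and $o(n)$ points are discarded in total. On the set $U'$ of remaining points, each $\cP_{i+1}$ refines $\cP_i$.

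\emph{A stable scale.} Restricted to $U'$, the number of nonempty classes and each $\|c_s^1-c_t^2\|_1$ are nondecreasing in $i$, and their sum is $O_T(n)$. So for some odd $i$, each of them increases by $O_T(n/m)=o(n)$ from $\cP_i$ to $\cP_{i+1}$.

Take the frame for $H$ that repeats tuple $i$. Take the frame for $G$ in which $\alpha_t$ is the image of tuple $i+1$ under $\phi_t\psi_t^{-1}$. Their partitions are $\cP_i$ and $\cP_{i+1}$. Let $\kappa$ send each class of $\cP_{i+1}$ on $U'$ to the class of $\cP_i$ that contains it, and extend $\kappa$ arbitrarily. This gives item 1. Item 2 follows from $A_4$, because tuple $i$ is good and $L/a_i\to0$.

Restoring the discarded points changes each $\cE_{st}$ by $o(n)$, and changes $\hat\tau$ by $o(n)$ in $\ell_1$. By $A_6$ for $H$ and Lemma~\ref{lem:means}, $\cE_{st}(\cP_i)=o(n)$. Hence $\cE_{st}(\cP_{i+1})=o(n)$, and $A_6$ for $G$ gives $\|\tau_s-\tau_t\|_1=o(n)$.

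Finally, compare $\kappa_*\hat\tau(\cP_{i+1})$ with $\hat\tau(\cP_i)$. On $U'$ they differ only through rounding. A class that splits into $j$ classes contributes $0$ if $j=1$, and at most $(j+1)/2\le2(j-1)$ otherwise. The number of classes grows by $o(n)$, so the $\ell_1$ distance is $o(n)$. Using quantity 2 for both explanations, we get $\|\kappa_*\tau_s-\tau'\|_1\le8n/(pT)+o(n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:const}]
By Lemma~\ref{lem:regular}, it suffices to show that $d(G,H)=O(n^2/T)$ for two regular explanations. The second bound in \eqref{eq:h} uses only $A_2$, so $h=O(n^2)$. Choose $s$ with $h_s$ smallest, and apply Lemma~\ref{lem:stable}. By item 3, there is a bijection $\pi$ with $\sig'(\pi u)=\kappa(\sig_s(u))$ for all but $O(n/T)$ vertices $u$.

Consider the injection $\omega_t=\psi_t\phi_t^{-1}\lambda_{st}:S_{st}\to V$. By items 1 and 3 and Lemma~\ref{lem:greedy}, all but $O(n/T)$ vertices $u\in S_{st}$ satisfy
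\[
\sig'(\omega_tu)=\kappa(\sig_t(\lambda_{st}u))=\kappa(\sig_s(u))=\sig'(\pi u).
\]
So item 2 gives $\sum_{u\in S_{st}}|\Gamma_H(\omega_tu,\pi u)|=O(n^2/T)$. Both $\omega_t$ and $\pi$ are injective. Replacing one endpoint at a time therefore shows that $H(\omega_tu,\omega_tv)\ne H(\pi u,\pi v)$ for $O(n^2/T)$ pairs in $S_{st}$. Also $H(\omega_tu,\omega_tv)\ne G(\lambda_{st}u,\lambda_{st}v)$ for exactly $h_t$ pairs. Hence
\begin{equation}\label{eq:star}
G(\lambda_{st}u,\lambda_{st}v)\ne H(\pi u,\pi v)\quad\text{for at most }h_t+O(n^2/T)\text{ pairs in }S_{st}.
\end{equation}

Compare \eqref{eq:star} with its instance $t=s$, on the set $S_s\cap S_{st}$. Quantity 3 of $A_6$ then gives $\Delta_{\lambda_{st}}(G,G)=O(h_t+n^2/T)$. Combined with \eqref{eq:star}, this shows that $G(u,v)\ne H(\pi u,\pi v)$ for $O(h_t+n^2/T)$ pairs in $S_{st}$. These counts sum over $t$ to $O(n^2)$. By quantity 4, all but $O(n^2/T)$ pairs lie in at least $p^2T/2$ of the sets $S_{st}$. So $\Delta_\pi(G,H)=O(n^2/T)$.
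\end{IEEEproof}

\section{Lower Bounds for Arbitrary Graphs}\label{sec:lower}

Noise can be added to noiseless traces, so for parts (a)--(c) of Theorem~\ref{thm:lower} we assume there is none. Constants in this section may depend on $p_0$. All three parts use blow-ups whose class sizes differ by less than the sampling fluctuations.

Let $B$ be a \emph{base graph} with $m=N\ell\le n/2$ vertices, divided into $N$ \emph{blocks} of size $\ell$. Each vertex has a \emph{type} in $\F_2$, and half of each block has each type. Let $W=\lfloor n/(2m)\rfloor\ge n/(4m)$, and let $0<\delta\le1$ be such that $\delta W$ is an integer.

For $s\in\F_2^N$, define $G_s$ as follows. Replace each vertex of block $i$ by an independent set, called its \emph{class}. The class has size $(1+\delta)W$ if the type of the vertex is $s_i$, and size $W$ otherwise. Join two classes completely when their vertices are adjacent in $B$. Finally, add one class of isolated vertices to bring the total to $n$. The size of this class does not depend on $s$.

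A trace of $G_s$ is determined by the number of survivors in each class. Let $P_{s_i}$ be the joint law of these numbers in block $i$, and put
\[
\mu=\frac{p}{1-p}\,\delta^2\ell W\le\frac{k\delta^2}{(1-p_0)N}.
\]

\begin{lemma}\label{lem:block}
The total variation distance satisfies $\TV(P_0^{\otimes T},P_1^{\otimes T})\le\sqrt{T\mu}$.
\end{lemma}

Call $B$ \emph{separated} if every row of $B$ has at least $m/4$ ones, and every two rows differ in at least $m/4$ places.

\begin{lemma}\label{lem:packing}
There are absolute constants $c_1,C_1>0$ with the following property. If $B$ is separated, then for each $s$, at most $2^{C_1L^2+N/2}$ vectors $s'$ satisfy $d(G_s,G_{s'})\le c_1\delta n^2$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $W_0=\lceil200pT/(1-p)\rceil$, $\ell=2$, $N=\lfloor n/(4W_0)\rfloor=\Omega(n^{1/3})$ and $\delta=1/W$. Then $W_0\le W\le2W_0$ and $T\mu\le1/100$. Take a separated $B$; a random graph is separated with high probability.

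Choose $s$ uniformly, and reveal all the survivor counts $y$ to the algorithm. By Lemma~\ref{lem:packing}, any output is within $c_1\delta n^2/2$ of $G_s$ for at most $2^{C_1L^2+N/2}$ values of $s$. The blocks are independent, so
\[
\sum_y\max_s\Pr[y\mid s]=\big(1+\TV(P_0^{\otimes T},P_1^{\otimes T})\big)^N\le1.1^N .
\]
Hence the probability of error at most $c_1\delta n^2/2$ is at most $2^{C_1L^2-N/2}\,1.1^N=o(1)$. Since $\delta=\Omega(1/(1+pT))$, the bound follows.
\end{IEEEproof}

To withstand more traces, we use symmetry to stop the algorithm from averaging them. Say that $B$ \emph{realizes} a linear code $\cC\subseteq\F_2^N$ if, for each $y\in\cC$, some automorphism of $B$ preserves every block and adds $y_i$ to all the types in block $i$.

\begin{lemma}\label{lem:code}
Suppose $N\geq2$, $B$ realizes $\cC$, every nonzero word of $\cC^\perp$ has weight at least $\gamma N$, and $\mu\le8^{-2/\gamma}$. Then $R(n,T)\ge d(G_0,G_s)/2$ for all $s$ and all $T\le2^N$.
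\end{lemma}
\begin{IEEEproof}
For $y\in\cC$, the graphs $G_s$ and $G_{s+y}$ are isomorphic. So a trace of $G_s$ can be generated, by a rule that does not depend on $s$, from counts with law
\[
\frac1{|\cC|}\sum_{y\in\cC}\bigotimes_iP_{s_i+y_i}=\sum_{z\in\cC^\perp}(-1)^{\langle z,s\rangle}\bigotimes_i\frac{P_0+(-1)^{z_i}P_1}2 .
\]
The term $z=0$ does not depend on $s$. By Lemma~\ref{lem:block}, every other term has $\ell_1$ norm at most $\mu^{\gamma N/2}\le8^{-N}$. So the laws of $T$ traces of $G_0$ and of $G_s$ are at total variation distance at most $T4^{-N}<1/3$. An algorithm with error below $d(G_0,G_s)/2$ would distinguish them with advantage at least $1/3$.
\end{IEEEproof}

In both applications we take
\begin{equation}\label{eq:delta}
\delta_0=\min\Big\{1,\ 8^{-1/\gamma}\sqrt{(1-p_0)N/k}\Big\},\qquad\delta=\lfloor\delta_0W\rfloor/W .
\end{equation}
Then $\mu\le8^{-2/\gamma}$, and $\delta\ge\delta_0/2$ provided that $\delta_0W\ge1$.

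\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $r=\lfloor\frac14\log_2n\rfloor$, $\ell=2^r$ and $N=C_2r^2$, where the integer constant $C_2$ is large enough that $C_1L^2<N/2$. Choose $x_i,a_i\in\F_2^r$ for $i\in[N]$ independently and uniformly. Block $i$ is $\{(i,y):y\in\F_2^r\}$, the type of $(i,y)$ is $\langle a_i,y\rangle$, and
\[
B\big((i,y),(i',y')\big)=\langle x_i,y'\rangle+\langle x_{i'},y\rangle\pmod 2 .
\]

With probability $1-o(1)$, all $a_i$ are nonzero, the $x_i$ are distinct and nonzero, and every $y\ne0$ has $\langle x_i,y\rangle=1$ for at least $N/4$ indices $i$. Then the types are balanced. Also, each row, and each sum of two distinct rows, has the form $(i',y')\mapsto\langle x,y'\rangle+\langle x_{i'},y\rangle$ with $(x,y)\ne0$. Half of its entries are $1$ if $x\neq0$, and at least a quarter are $1$ otherwise. So $B$ is separated.

For every symmetric $M\in\F_2^{r\times r}$, the map $(i,y)\mapsto(i,y+Mx_i)$ is an automorphism. So $B$ realizes the code $\cC$ of all words $(\langle a_i,Mx_i\rangle)_{i\in[N]}$. For a fixed word $z$ of weight $j$, averaging over a uniform symmetric $M$ gives
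\[
\Pr[z\in\cC^\perp]=\E\,(-1)^{\sum_iz_i\langle a_i,Mx_i\rangle}=\E_M\,2^{-j\cdot\mathrm{rank}(M)}\le2^{-jr/8}+2^{-r^2/4}.
\]
The last step holds because at most $2^{r^2/4}$ matrices have rank at most $r/8$, while at least $2^{r^2/2}$ are symmetric. The sum over all $z$ with $1\le j<\gamma N$ is at most
\[
(1+2^{-r/8})^N-1+2^{h_2(\gamma)N-r^2/4},
\]
where $h_2$ is the binary entropy. This is $o(1)$ for a small enough constant $\gamma>0$. Fix $B$ with all of these properties.

Here $W\ge n^{3/4}/(4N)$ and $\delta_0=\Omega(n^{-1/2})$, so $\delta_0W\ge1$. By Lemma~\ref{lem:packing}, some $s$ has
\[
d(G_0,G_s)>c_1\delta n^2=\Omega\big(n^2\min\{1,L/\sqrt k\}\big).
\]
Lemma~\ref{lem:code} applies to all $T\le2^N=n^{\Omega(\log n)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(c)]
Gallager \cite[Ch.~2]{Gallager} proved that there are constants $\gamma>0$ and $N_0$ with the following property. For every $N\ge N_0$ divisible by $6$, some binary $(N/2)\times N$ matrix has three ones in each column and no nonzero kernel vector of weight below $\gamma N$. Take the least such $N\ge\log_2T$, so that $N=\Theta(\log T)$. Let $\cC$ be the row space of the matrix.

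Regard the rows as variables, so that column $i$ names three of them. We use the conflict graph of Feige et al.~\cite{FGLSS}. Block $i$ consists of the $\ell=8$ assignments to the variables of column $i$, and the type of an assignment is its parity. Two vertices are adjacent if they give some variable different values. Adding a fixed vector of $\F_2^{N/2}$ to all assignments is an automorphism, so $B$ realizes $\cC$.

Since $\log T\le ck\le cn$, for small enough $c$ we have $m\le n/2$, $\delta_0W\ge1$ and $\delta=\Omega(\sqrt{N/k})$. A Hamming ball of radius $N/10$ has fewer than $2^{N/2}$ points, and $|\cC|\le2^{N/2}$. So some $s$ has $\mathrm{dist}(s,\cC)>N/10$.

To bound the edit distance, let $\Psi(G)=\max_{X\subseteq V}(W|X|-e(X))$, where $e(X)$ counts the edges inside $X$. One edit changes $\Psi$ by at most $1$. In $G_s$, the objective is affine in the number of vertices taken from any one class, so some maximizer is a union of classes. If it contains two adjacent classes, then removing one does not decrease the objective, since the other has at least $W$ vertices. So $\Psi(G_s)$ is $W$ times the independence number of $G_s$.

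The maximal independent sets of $B$ are given by full assignments to the variables, and their vectors of types are exactly the words of $\cC$. Therefore
\[
d(G_0,G_s)\ge\Psi(G_0)-\Psi(G_s)=\delta W^2\,\mathrm{dist}(s,\cC)=\Omega(\delta n^2/N)=\Omega\big(n^2/\sqrt{kN}\big).
\]
Now apply Lemma~\ref{lem:code}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(d)]
Let $G$ be uniformly random, and reveal the vertex labels. Each observed pair carries at most $\theta$ bits. For deletions this holds because the channel is a degraded erasure channel, and for flips because $1-h_2(f_e)\le(1-2f_e)^2$. So the traces carry at most $\theta p^2T\binom n2\le c\binom n2$ bits about $G$. At most $n!\,2^{\binom n2/2}$ labeled graphs lie within edit distance $\binom n2/10$ of any output. By Fano's inequality, the probability of achieving this error is at most $2c+o(1)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

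For fixed $p_v<1$ and fixed noise, polynomially many traces determine an arbitrary graph up to $\Theta(n^{3/2}\log n)$ edits in the worst case, and constantly many determine it up to $\epsilon n^2$ edits. The exponential gap between random and arbitrary graphs therefore concerns only a vanishing fraction of the vertex pairs.

Several questions remain. When $T$ grows with $n$ but is below $\sqrt n\log n$, our bounds differ by a factor of up to $\log^2n$. Beyond $n^{c\log n}$ traces we have only the lower bound $n^{3/2}/\sqrt{\log T}$, which we conjecture is tight up to factors of $\log n$ for $T\le e^{cn}$. We have also not determined how the plateau depends on $\theta$. Finally, our algorithms use exhaustive search, and we do not know whether the same error can be achieved efficiently.

\begin{thebibliography}{99}
\bibitem{MS22} A.~McGregor and R.~Sengupta, ``Graph reconstruction from random subgraphs,'' in \emph{ICALP}, 2022, pp. 96:1--96:18.
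\bibitem{MS24} A.~McGregor and R.~Sengupta, ``Graph reconstruction from noisy random subgraphs,'' arXiv:2405.04261, 2024.
\bibitem{GGY} V.~Gandikota, A.~Grootveld, and H.~Yang, ``Degree sequence reconstruction from subgraph traces,'' arXiv:2609.09397, 2026.
\bibitem{BKKM} T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor, ``Reconstructing strings from random traces,'' in \emph{SODA}, 2004.
\bibitem{BVW} A.~Burudgunte, P.~Valiant, and H.~Wang, ``Quasipolynomial trace reconstruction,'' arXiv:2607.04073, 2026.
\bibitem{DRRS} S.~Davies, M.~Z. R\'acz, C.~Rashtchian, and B.~G. Schiffer, ``Approximate trace reconstruction,'' arXiv:2012.06713, 2020.
\bibitem{CP} Z.~Chase and Y.~Peres, ``Approximate trace reconstruction of random strings from a constant number of traces,'' arXiv:2107.06454, 2021.
\bibitem{BCLSV} C.~Borgs, J.~T. Chayes, L.~Lov\'asz, V.~T. S\'os, and K.~Vesztergombi, ``Convergent sequences of dense graphs I: Subgraph frequencies, metric properties and testing,'' \emph{Adv. Math.}, vol.~219, 2008.
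\bibitem{FM} E.~Fischer and A.~Matsliah, ``Testing graph isomorphism,'' \emph{SIAM J. Comput.}, vol.~38, 2008.
\bibitem{CGMS} S.~Chakraborty, A.~Ghosh, G.~Mishra, and S.~Sen, ``Interplay between graph isomorphism and earth mover's distance in the query and communication worlds,'' in \emph{APPROX/RANDOM}, 2021.
\bibitem{OWWZ} R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou, ``Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs,'' in \emph{SODA}, 2014.
\bibitem{DGNN} A.~Dahan, M.~Grohe, D.~Neuen, and T.~Novotn\'y, ``Robust graph isomorphism, quadratic assignment and VC dimension,'' arXiv:2604.12584, 2026.
\bibitem{WLclasses} ``Edit distance and domination within Weisfeiler-Leman classes,'' arXiv:2612.11574, 2026.
\bibitem{Charikar} M.~Charikar, ``Similarity estimation techniques from rounding algorithms,'' in \emph{STOC}, 2002.
\bibitem{Suresh} A.~T. Suresh, ``Robust hypothesis testing and distribution estimation in Hellinger distance,'' in \emph{AISTATS}, 2021.
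\bibitem{BC} A.~R. Barron and T.~M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{SR} G.~J. Sz\'ekely and M.~L. Rizzo, ``Energy statistics: A class of statistics based on distances,'' \emph{J. Statist. Plann. Inference}, vol.~143, 2013.
\bibitem{CFI} J.-Y. Cai, M.~F\"urer, and N.~Immerman, ``An optimal lower bound on the number of variables for graph identification,'' \emph{Combinatorica}, vol.~12, 1992.
\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989.
\bibitem{Gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy, ``Interactive proofs and the hardness of approximating cliques,'' \emph{J. ACM}, vol.~43, 1996.
\end{thebibliography}

\appendices

\section{Omitted Proofs from Section~\ref{sec:prelim}}

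\begin{IEEEproof}[Proof of Lemma~\ref{lem:greedy}]
After stage $j$, all the pairs formed so far have equal level-$j$ signatures, and no signature has unpaired vertices on both sides. So there are $\sum_z\min\{\tau_j(z),\tau'_j(z)\}=n-\|\tau_j-\tau_j'\|_1/2$ pairs. In particular, at most $\|\tau_j-\tau_j'\|_1/2$ vertices have $\lev(u)=j-1$, and each contributes $2^{1-j}$ to the sum. The vertices with $\lev(u)=J$ contribute at most $2^{-J}n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tri}]
The first bound is the Cauchy--Schwarz inequality. For the second, note that $\sum(\tau+\tau')g=0$ and $\sum(\tau'-\tau)g=\chi$, so $\sum\tau g=-\chi/2$. Also $\sum\tau g^2\le\chi$. Since $e^x-1\le x+x^2$ for $|x|\le1$, the sum is at most $-\chi/8+\chi/16$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mgf}]
The exponential of the left side has mean
\[
\prod_{t,u}\big(1+p(e^{f_t(u)}-1)\big)\le\exp\Big(p\sum_{t,u}(e^{f_t(u)}-1)\Big).
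\]
Now apply Markov's inequality.
\end{IEEEproof}

\section{Omitted Proofs from Section~\ref{sec:upper}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:typical}]
For $A_1$, apply Lemma~\ref{lem:mgf} to one trace at a time. Use $f=1$ with $x=k/4$, and then $f=-I(\,\cdot\in\Gamma_G(u,v))$ with $x=7L$. The total failure probability is at most $n^2e^{-k/4}+n^{-3}$.

For $A_2$, condition on sets $S_t$ of size at most $2k$. The true likelihood is positive almost surely. A second explanation is specified by $H$ and by the maps $\psi_t\phi_t^{-1}:S_t\to V$, and there are at most $n^{2kT}$ choices for these maps. Each choice of $H$ and the maps fixes $h$. By \eqref{eq:bhat}, the expectation over the noise satisfies
\[
\E\sqrt{\Lambda(H,\psi)/\Lambda(G,\phi)}\le e^{-\theta h/2}.
\]
By Markov's inequality, this choice violates $A_2$ with probability at most $n^{-3kT}\max\{n^{-3|G\oplus H|},e^{-n^2}\}$. The maxima sum over $H$ to at most $(1+n^{-3})^{n^2}+(2/e)^{n^2}\le3$. So the failure probability is at most $3n^{-kT}$.

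For $A_3$, the tests of a probe depend on $G$ and the probe, but not on the samples. By Lemma~\ref{lem:mgf}, each test fails with probability at most $n^{-7|P|}$. A probe is specified by $w$, $J$, the set $F\oplus G$, and the first level (if any) at which each pair enters each chain. Since $T\le n^2$,
\[
\sum_Pn^{-7|P|}\le n^2\cdot n^{-7}\,(1+n^{-7})^{n^2}(1+n^{-6})^{Tn^2}\le2n^{-5}.
\]
So $A_3$ fails with probability at most $6n^{-5}$. The three failure probabilities sum to less than $1/n$.
\end{IEEEproof}

\section{Omitted Proofs from Section~\ref{sec:const}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:means}]
For item 1 we may assume $s\ne t$. Fix a signature $z$, and let $F_s,F_t$ be the distribution functions of $\Bin(\tau_s(z),q)$ and $\Bin(\tau_t(z),q)$. Independent variables with these laws have expected absolute difference $\sum_j(F_s(j)+F_t(j)-2F_s(j)F_t(j))$. So $z$ contributes $2\sum_j(F_s(j)-F_t(j))^2$ to the mean of $\cE_{st}$, which is $0$ if $\tau_s(z)=\tau_t(z)$.

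At most $\tau_s(z)+\tau_t(z)$ of the differences $F_s(j)-F_t(j)$ are nonzero, and they sum to $q(\tau_t(z)-\tau_s(z))$. By Cauchy--Schwarz, the contribution is at least $2q^2(\tau_s(z)-\tau_t(z))^2/(\tau_s(z)+\tau_t(z))$. Sum over $z$ and apply Lemma~\ref{lem:tri}.

For item 2, first suppose that all the histograms equal $\tau_s$. Then $X=\sum_{t'}c_{t'}(z)/(pT)$ has the integer mean $\tau_s(z)$ and variance at most $\tau_s(z)/(pT)$. The error after rounding is $0$ if $|X-\tau_s(z)|<1/2$. Otherwise it is at most $2|X-\tau_s(z)|\le4(X-\tau_s(z))^2$. Summing over $z$ gives $4n/(pT)$. In general, $\sum_{t'}c_{t'}(z)$ can be coupled with $\Bin(T\tau_s(z),p)$ so that they differ by at most $\sum_{t'}|\tau_{t'}(z)-\tau_s(z)|$. Each unit of difference changes $\hat\tau(z)$ by at most $1+1/p$.

For items 3 and 4, the bijections $\lambda_{st}$ depend only on $G$ and the frame. So $S_{s1},\dots,S_{sT}$ are independent $p$-samples, and $S_{ss}=S_s$. Item 3 follows. Item 4 follows from Chebyshev's inequality, which gives $\Pr[\Bin(T,p^2)<p^2T/2]\le4/(p^2T)$.
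\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:regular}]
Property $A_2$ is covered by Lemma~\ref{lem:typical}. For the others we use McDiarmid's inequality and a union bound. In $A_4$ there are at most $n^2+1$ sets, and each fails with probability at most $2\exp(-2n^{0.2})$.

For $A_5$, condition on the vertex samples and fix $M,M'$. A term has mean zero unless its two factors use the same noise variable. As $b\ne b'$, this requires $(e,e')=(b',b)$, which happens for at most $n$ terms. So the sum has mean $O(n)$. Each of the at most $n^2$ noise variables occurs in at most four bounded terms. Hence the failure probability is $\exp(-\Omega(n^{1.2}))$, while there are at most $T^2(n+1)^{2n}$ choices of $s,t,M,M'$.

For $A_6$, the variables are the $2Tn$ indicators $I(u\in S_t^i)$. Changing one of them changes quantities 1 and 2 by $O(1)$, and quantities 3 and 4 by $O(n)$. So each failure probability is $\exp(-\Omega(n^{0.2}/T))$, while there are $\exp(O_T(n^{0.1}\log n))$ frames.
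\end{IEEEproof}

\section{Omitted Proofs from Section~\ref{sec:lower}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:block}]
The likelihood ratio of $\Bin(W,p)$ to $\Bin(W+\delta W,p)$ at a point $j\le W$ is
\[
\prod_{i=1}^{\delta W}\frac{W+i-j}{(1-p)(W+i)} .
\]
By Jensen's inequality, the Kullback--Leibler divergence is therefore at most
\[
\sum_{i=1}^{\delta W}\log\Big(1+\frac{pi}{(1-p)(W+i)}\Big)\le\frac{p}{1-p}\,\delta^2W .
\]
Let $P_*$ be the law of the counts in a block where all $\ell$ classes have size $(1+\delta)W$. Each of $P_0^{\otimes T}$ and $P_1^{\otimes T}$ has divergence at most $T\mu/2$ from $P_*^{\otimes T}$. By Pinsker's inequality, each is within $\sqrt{T\mu}/2$ of it in total variation.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:packing}]
Let $c_1=1/32000$, fix $s$, and suppose $\Delta_\pi(G_s,G_{s'})\le c_1\delta n^2$. Call $u$ \emph{good} if it lies in at most $n/100$ of the mismatched pairs. All but $200c_1\delta n$ vertices are good.

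Since $B$ is separated, rows of $G_{s'}$ from different classes differ in at least $mW/4\ge n/16$ places. So for a good $u$, the vector $(G_s(u,v))_{v\in V}$ is within $n/100$ of $(G_{s'}(u',\pi v))_{v\in V}$ when $u'$ is in the class of $\pi u$, and is more than $n/20$ away otherwise. By Hoeffding's inequality and a union bound over $(u,u')$, some tuple of $O(L)$ vertices $v$ estimates all these distances to within $n/100$. On this tuple, the class of $\pi u$ is the unique nearest class for every good $u$.

The entry $G_{s'}(u',\pi v)$ depends only on the classes of $u'$ and $\pi v$. So the tuple and the classes of its images determine a guess for the class of every $\pi u$, and the guess is right for all good $u$. There are at most $2^{C_1L^2}$ possibilities for this data. Each determines the vector of class sizes of $G_{s'}$ up to $\ell_1$ error $400c_1\delta n$.

Each coordinate in which two vectors $s',s''$ differ contributes $\ell\delta W\ge\delta n/(4N)$ to the $\ell_1$ distance between their class sizes. So two vectors with the same data differ in at most $3200c_1N=N/10$ coordinates. Hence at most $2^{h_2(1/10)N}\le2^{N/2}$ vectors share the same data.
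\end{IEEEproof}

\end{document}
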